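# One Reward at a Time: A Short Proof of the Regret Lower Bound for Differentially Private Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Azize and Basu (2022) showed that a consistent bandit algorithm with $\epsilon$-global Differential Privacy (DP) must asymptotically play each suboptimal arm at least $\log T/\min(d_{\inf},6\epsilon\, t_{\inf})$ times. Here $d_{\inf}$ and $t_{\inf}$ measure, in relative entropy and in total variation, how far that arm is from being optimal. *We give a self-contained one-page proof of this theorem, for all reward distributions with finite means and all $\epsilon>0$.* The proof follows the logarithm of one conditional expectation through time and bounds its increments by Jensen's inequality. It needs no coupling, group privacy or Bretagnolle–Huber inequality, and it obtains the non-private term together with the private one. It also replaces the constant $6$ by $1$ and recovers the sharp bound known for Bernoulli rewards.

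## 1 Introduction

In a stochastic bandit, a learner picks one of $K$ arms in each of $T$ rounds and sees a random reward from that arm only. Its *regret* is the expected reward it loses against always playing the best arm. A learner that does well in every environment must sample each inferior arm about $\log T$ times or more, with a coefficient given by a Kullback–Leibler (KL) divergence (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). When rewards are personal data, the learner faces a second constraint.

**Example 1.** A hospital assigns treatments adaptively and publishes the assignments. The outcomes stay confidential, but a change of treatment just after one patient's visit may disclose how that patient responded.

Global DP prevents such disclosures by limiting the influence of each reward on the action sequence. The main lower bound of Azize and Basu (2022, Theorem 3) quantifies the resulting cost in regret, and it is the benchmark for their algorithms. We ask two questions about it:

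1. *Does it follow directly from the definition of DP, changing one reward at a time?*
2. *Can the same elementary step give both its private and its non-private term?*

**Our Contributions.** The answer to both questions is yes.

1. *A Short Proof:* We prove the theorem in full (Theorem 1) from one change-of-environment inequality (Lemma 1). The entire argument is in Appendices A and B.1, and it quotes no result on bandits, privacy or information theory.

2. *By-products:* The argument gives the sharp Bernoulli bound of Azize et al. (2025). With a different test function, it also gives the $K$-armed minimax bound of Azize and Basu (2022, Theorem 2) with better constants (Theorem 2).

**Related Works: Proofs of the Lower Bound.** Shariff and Sheffet (2018) found the privacy term $K\log(T)/\epsilon$ for Bernoulli rewards. Azize and Basu (2022) treated general rewards by extending a coupling lemma of Karwa and Vadhan (2018). As stated, that extension fails for large $\epsilon$ (Appendix C), although the theorem is true.

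The simplest complete proof we know replaces that lemma by Theorem 26 of Azize et al. (2024). One draws a second reward in each round from a maximal coupling and builds two laws on the enlarged histories. Data processing and group privacy then bound the KL divergence between the laws of the actions, and the Markov and Bretagnolle–Huber inequalities convert this into a regret bound. This gives the private term, and the non-private term needs its own proof.

Azize et al. (2025) merged the two terms into a single divergence $\mathrm d_\epsilon$, using two changes of measure for Bernoulli rewards. Jourdan and Azize (2025) obtained $\mathrm d_\epsilon$ by adding an intermediate environment to the coupling, an approach also taken by Chen et al. (2026). For a single data stream, Jacobsen et al. (2026) identify $\mathrm d_\epsilon$ as the best growth rate of private e-values. Their sequential bound combines a potential function with a coupling and the KL chain rule.

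*Table 1: Routes to the problem-dependent bound. Rows marked † were developed for best-arm identification and supply the KL inequality for the 2022 argument.*

| Source | Objects constructed | Use of privacy | Passage to regret | Non-private term |
|---|---|---|---|---|
| Azize and Basu (2022) | coupled reward streams | Karwa–Vadhan lemma | Markov, Bretagnolle–Huber | separate |
| Azize et al. (2024)† | two laws on coupled histories | group privacy | Markov, Bretagnolle–Huber | separate |
| Jourdan and Azize (2025)† | the same, and a third environment | group privacy | Markov, Bretagnolle–Huber | included |
| This paper | one conditional expectation | the definition | concavity of $\log$ | included |

**Related Works: Ideas Used Here.** What we contribute is the proof. The *statement* of Lemma 1 is the Donsker–Varadhan dual of the KL inequality of Jourdan and Azize (2025, Appendix D). Fact 1 is the easy half of a known infimal-convolution formula (Dupuis and Mao, 2019; Birrell et al., 2022), and Jacobsen et al. (2026) describe a function attaining equality in it.

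Trading a coupling for successive conditional expectations has a precedent in concentration of measure. There, Marton's (1986) coupling and the martingale method (McDiarmid, 1989) prove dual inequalities (Bobkov and Götze, 1999). The idea of working with the fraction of pulls of an arm, instead of an event, comes from Garivier et al. (2019).

## 2 Background: Bandits and Global DP

**Stochastic Bandits.** An environment $\nu=(P_a)_{a\in[K]}$ consists of distributions on $\mathbb R$ with finite means $\mu(P_a)$. Put $\mu^*=\max_a\mu(P_a)$ and $\Delta_a=\mu^*-\mu(P_a)$. A history is a sequence $h_t=(a_1,r_1,\dots,a_t,r_t)$, and a policy $\pi$ is a sequence of probability kernels $\pi_t(\cdot\mid h_{t-1})$ on $[K]$.

In round $t$, given the random history $H_{t-1}$, the learner draws $A_t\sim\pi_t(\cdot\mid H_{t-1})$ and then receives $R_t\sim P_{A_t}$. We write $\mathbb E_\nu$ for expectations under this process. If $N_a(T)$ counts the pulls of arm $a$ up to round $T$, the regret is
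$$
\mathrm{Reg}_T(\pi,\nu)=\sum_{a=1}^K\Delta_a\,\mathbb E_\nu[N_a(T)].
$$
A policy is *consistent* over a class $\mathcal E$ if $\mathrm{Reg}_T(\pi,\nu)=o(T^p)$ for all $\nu\in\mathcal E$ and $p>0$.

**Global DP.** For actions $a^T\in[K]^T$ and rewards $r^T\in\mathbb R^T$, let $\pi(a^T\mid r^T)=\prod_{t=1}^T\pi_t(a_t\mid h_{t-1})$. We use the same notion of privacy as Azize and Basu (2022).

**Definition 1.** A policy is *$\epsilon$-global DP* if $\pi(a^T\mid r^T)\le e^\epsilon\,\pi(a^T\mid r'^T)$ for all $T$, all $a^T$, and all $r^T,r'^T$ that differ in one coordinate.

**Divergences.** Let $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. Let $\mathrm{KL}(P\|Q)=\int\log\frac{dP}{dQ}\,dP$ if $P\ll Q$, and $\infty$ otherwise. Following Azize et al. (2025), define
$$
\mathrm d_\epsilon(P,Q)=\inf_L\big\{\epsilon\,\mathrm{TV}(P,L)+\mathrm{KL}(L\|Q)\big\},
$$
where we let $L$ range over all distributions on $\mathbb R$. The choices $L=P$ and $L=Q$ give
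$$
0\le \mathrm d_\epsilon(P,Q)\le\min\{\mathrm{KL}(P\|Q),\ \epsilon\,\mathrm{TV}(P,Q)\}.\tag{1}
$$
We use the conventions $\inf\varnothing=\infty$, $1/\infty=0$ and $1/0=\infty$.

## 3 Regret Lower Bounds under $\epsilon$-global DP

*Problem-dependent Regret.* Let $\mathcal E=\mathcal M_1\times\dots\times\mathcal M_K$, where each $\mathcal M_a$ is any set of distributions with finite means. Given $\nu\in\mathcal E$ and a suboptimal arm $a$, let $\mathcal Q_a=\{Q\in\mathcal M_a:\mu(Q)>\mu^*\}$. The two distinguishability gaps of Azize and Basu (2022) are
$$
d_{\inf}(P_a,\mu^*,\mathcal M_a)=\inf_{Q\in\mathcal Q_a}\mathrm{KL}(P_a\|Q),\qquad
t_{\inf}(P_a,\mu^*,\mathcal M_a)=\inf_{Q\in\mathcal Q_a}\mathrm{TV}(P_a,Q).
$$

**Theorem 1 (Problem-dependent lower bound).** *Let $\epsilon>0$, and let $\pi$ be $\epsilon$-global DP and consistent over $\mathcal E$. For every $\nu\in\mathcal E$,*
$$
\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(\pi,\nu)}{\log T}
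\ \ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{\inf_{Q\in\mathcal Q_a}\mathrm d_\epsilon(P_a,Q)}
\ \ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{\min\{d_{\inf}(P_a,\mu^*,\mathcal M_a),\ \epsilon\,t_{\inf}(P_a,\mu^*,\mathcal M_a)\}}.
$$

*Consequences of Theorem 1.*

1. *The original theorem:* Replacing $\epsilon\,t_{\inf}$ by $6\epsilon\,t_{\inf}$ can only decrease the last sum. This gives Theorem 3 of Azize and Basu (2022) under the same hypotheses.

2. *Bernoulli rewards:* Suppose $\mu^*<1$. Taking $L$ Bernoulli and letting $\mu(Q)\downarrow\mu^*$ bounds the first denominator by $\min_{z\in[\mu(P_a),\mu^*]}\{\epsilon(z-\mu(P_a))+\mathrm{kl}(z,\mu^*)\}$, where $\mathrm{kl}$ is the Bernoulli KL divergence. This is the bound in Theorem 5 of Azize et al. (2025). Their algorithms attain it up to a factor arbitrarily close to $1$.

*Minimax Regret.* The same method covers the worst case over Gaussian environments.

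**Theorem 2 (Minimax lower bound).** *Let $K\ge2$, $T\ge1$ and $\epsilon>0$. For every $\epsilon$-global DP policy $\pi$, some environment $\nu$ with unit-variance Gaussian arms satisfies*
$$
\mathrm{Reg}_T(\pi,\nu)\ge\max\Big\{\frac{\sqrt{T(K-1)}}{6},\ \frac{K-1}{4\epsilon}\Big\}.
$$

For this class, Azize and Basu (2022) have $27$ and $131$ in place of $6$ and $4$.

**Proof Technique.** Let $\nu'$ be obtained from $\nu$ by making arm $a$ optimal, and let $F=1+T-N_a(T)$. Imagine an observer who believes the environment is $\nu'$ and forecasts $F$ after every round, while the rewards really come from $\nu$. By consistency, the first forecast is $T^{o(1)}$ and the last is typically close to $T$. So the logarithm of the forecast must rise by about $\log T$.

On average it cannot rise when an arm is selected, or when an arm other than $a$ returns a reward, because the observer models these steps correctly. When arm $a$ returns a reward, privacy confines the new log-forecast to an interval of length $\epsilon$. This limits the average rise to $\mathrm d_\epsilon$. Hence arm $a$ must be pulled about $\log T/\mathrm d_\epsilon$ times. Appendices A and B give the complete proofs.

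## 4 Conclusion and Future Works

The problem-dependent lower bound under $\epsilon$-global DP follows by summing a one-sample inequality over the rounds. We have not revisited the linear-bandit bounds or the algorithms of Azize and Basu (2022). Privacy enters the proof in a single step, which bounds the effect of one reward on a conditional expectation. Finding a substitute for that step under $(\epsilon,\delta)$-DP or Rényi DP would extend the method to those settings.

# Appendix

## A Changing the Environment under Global DP

**Lemma 1.** *Let $\pi$ be $\epsilon$-global DP, and let $\nu=(P_a)$ and $\nu'=(P'_a)$ be two environments. For every function $F:[K]^T\to(0,\infty)$ of the action sequence,*
$$
\mathbb E_\nu[\log F]\ \le\ \log\mathbb E_{\nu'}[F]+\sum_{a=1}^K\mathrm d_\epsilon(P_a,P'_a)\,\mathbb E_\nu[N_a(T)].
$$

The proof uses the following one-sample inequality, which we prove right afterwards.

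**Fact 1.** *If $g:\mathbb R\to\mathbb R$ is measurable and $\sup g-\inf g\le\epsilon$, then for all distributions $P$ and $Q$,*
$$
\int g\,dP\le\log\int e^g\,dQ+\mathrm d_\epsilon(P,Q).
$$

*Proof of Lemma 1.*

**Step 1: The Forecast.** For every history $h_t$, let $V_t(h_t)$ be the expected value of $F$ when $\pi$ is continued from $h_t$ in the environment $\nu'$:
$$
V_t(h_t)=\sum_{a_{t+1},\dots,a_T}F(a^T)\int\prod_{s>t}\pi_s(a_s\mid h_{s-1})\prod_{s>t}P'_{a_s}(dr_s).\tag{2}
$$
This function is measurable and lies between $\min F$ and $\max F$, so $\log V_t$ is bounded. Also $V_0=\mathbb E_{\nu'}[F]$, $V_T=F$, and
$$
V_{t-1}(h)=\sum_a\pi_t(a\mid h)\int V_t(h,a,r)\,P'_a(dr).\tag{3}
$$

**Step 2: Using Privacy.** Multiply (2) by $p=\prod_{s\le t}\pi_s(a_s\mid h_{s-1})$, which does not depend on $r_t$. The integrand becomes $\pi(a^T\mid r^T)$. By Definition 1,
$$
p\,V_t(h_{t-1},a_t,r)\le e^\epsilon\,p\,V_t(h_{t-1},a_t,r')\qquad\text{for all }r,r'.
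$$
Along the history generated in $\nu$ we have $p>0$ almost surely, since actions of probability zero are not chosen. Hence the function $g_t(r)=\log V_t(H_{t-1},A_t,r)$ almost surely satisfies $\sup g_t-\inf g_t\le\epsilon$.

**Step 3: Summing over the Rounds.** We have
$$
\begin{aligned}
\mathbb E_\nu[\log V_t(H_t)]=\mathbb E_\nu\Big[\int g_t\,dP_{A_t}\Big]
&\le\mathbb E_\nu\Big[\log\int e^{g_t}\,dP'_{A_t}\Big]+\mathbb E_\nu\big[\mathrm d_\epsilon(P_{A_t},P'_{A_t})\big]\\
&\le\mathbb E_\nu[\log V_{t-1}(H_{t-1})]+\mathbb E_\nu\big[\mathrm d_\epsilon(P_{A_t},P'_{A_t})\big].
\end{aligned}
$$
The equality holds because $R_t\sim P_{A_t}$ given $(H_{t-1},A_t)$. The first inequality is Fact 1. The second is Jensen's inequality applied to the average over $a$ in (3). Summing over $t=1,\dots,T$ proves the lemma. $\square$

*Proof of Fact 1.* Take any $L$ with $\mathrm{KL}(L\|Q)<\infty$, and put $\ell=dL/dQ$ and $c=\inf g$. Then
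$$
\int g\,dP-\int g\,dL=\int_c^{c+\epsilon}\big(P(g>u)-L(g>u)\big)\,du\le\epsilon\,\mathrm{TV}(P,L).
$$
By Jensen's inequality,
$$
\int g\,dL-\mathrm{KL}(L\|Q)=\int\log\frac{e^g}{\ell}\,dL\le\log\int\frac{e^g}{\ell}\,dL\le\log\int e^g\,dQ.
$$
Add the two inequalities and take the infimum over $L$. $\square$

## B Lower Bounds on Regret

### B.1 Problem-dependent Lower Bound

*Proof of Theorem 1.*

**Step 1: The Alternative Environment.** Fix a suboptimal arm $a$ and $Q\in\mathcal Q_a$. (If $\mathcal Q_a$ is empty, arm $a$ contributes zero to both sums.) Let $\nu'\in\mathcal E$ be $\nu$ with $P_a$ replaced by $Q$. In $\nu'$, every arm other than $a$ has gap at least $\gamma=\mu(Q)-\mu^*>0$.

**Step 2: Applying Lemma 1.** Take $F=1+T-N_a(T)$. Step 1 and the concavity of $\log$ on $[1,1+T]$ give, respectively,
$$
\mathbb E_{\nu'}[F]\le1+\frac{\mathrm{Reg}_T(\pi,\nu')}{\gamma},\qquad
\log F\ge\Big(1-\frac{N_a(T)}T\Big)\log(1+T).
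$$
Only arm $a$ contributes to the sum in Lemma 1. Rearranging the lemma yields
$$
\mathbb E_\nu[N_a(T)]\ \ge\ \frac{\log(1+T)-\log\big(1+\mathrm{Reg}_T(\pi,\nu')/\gamma\big)}{\mathrm d_\epsilon(P_a,Q)+\log(1+T)/T}.
$$

**Step 3: The Limit.** By consistency, the numerator is $(1-o(1))\log T$. Therefore
$$
\liminf_{T\to\infty}\frac{\mathbb E_\nu[N_a(T)]}{\log T}\ge\frac1{\mathrm d_\epsilon(P_a,Q)}.
$$
Take the supremum over $Q\in\mathcal Q_a$, multiply by $\Delta_a$, and sum over the suboptimal arms. This proves the first inequality of the theorem. The second follows from (1). $\square$

### B.2 Minimax Lower Bound

*Proof of Theorem 2.*

**Step 1: The Two Environments.** We use the standard pair from Lattimore and Szepesvári (2020, Chapter 15), with
$$
\Delta=\max\Big\{\sqrt{\frac{K-1}{2T}},\ \frac{K-1}{\epsilon T}\Big\}.
$$
Let $\nu$ have means $(\Delta,0,\dots,0)$, and let $a$ minimise $\mathbb E_\nu[N_a(T)]$ over $a>1$. Obtain $\nu'$ by raising the mean of arm $a$ to $2\Delta$. The two laws of this arm have KL divergence $2\Delta^2$ and total variation distance $\Pr(|\mathcal N(0,1)|\le\Delta)\le\Delta$. By (1),
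$$
\mathrm d_\epsilon(P_a,P'_a)\le\min\{2\Delta^2,\epsilon\Delta\}\le\frac{K-1}T.
$$

**Step 2: Applying Lemma 1.** Write the larger of the two regrets as $xT\Delta$. Then
$$
\mathbb E_\nu[N_a(T)]\le\frac{xT}{K-1},\qquad \mathbb E_{\nu'}[T-N_a(T)]\le xT.
$$
Take $F=\exp(1-N_a(T)/T)$. Since $e^u\le1+(e-1)u$ on $[0,1]$, we have $\log\mathbb E_{\nu'}[F]\le(e-1)x$. Lemma 1 now gives
$$
1-x\le\mathbb E_\nu[\log F]\le(e-1)x+x.
$$
So one of the two regrets is at least $T\Delta/(e+1)$. The claim follows because $e+1<4$ and $\sqrt2\,(e+1)<6$. $\square$

## C Why the Comparison Is Made in Expectation

This appendix is not needed for the proofs. For one sample and pure DP, Lemma 2 of Azize and Basu (2022) asserts that changing the input law from $Q$ to $P$ multiplies the probability of any output by at most $e^{6\epsilon\,\mathrm{TV}(P,Q)}$.

Consider the $\epsilon$-DP mechanism that reports a bit truthfully with probability $e^\epsilon/(1+e^\epsilon)$ and flips it otherwise. Let $Q$ be the point mass at $0$, and let $P$ be Bernoulli with mean $q$. The probability of the output $1$ is multiplied by $1+q(e^\epsilon-1)$. For $\epsilon=4$ and $q=0.01$, this exceeds $1.53$, whereas $e^{6\epsilon q}<1.28$.

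Thus the pointwise comparison requires a restriction on $\epsilon$. Lemma 1 bounds an expected logarithm instead, and it holds for every $\epsilon>0$.
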